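# The Amount of Strategic Experimentation with Private Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players take turns on identical exponential bandits, observing each other's choices but not each other's outcomes. We consider reasonable sequential equilibria, for priors above the one-player cut-off. Renault, Solan and Vieille showed that in a *pure* equilibrium, the number of experiments on a bad arm lies between $N^{**}-2$ and $2N^{**}$, where $N^{**}$ is the social optimum. We reduce this gap to an additive constant: the number is within 25 of an explicit quantity $\overline N$. We also cover mixed equilibria, which are often the only ones. In every equilibrium, the expected distance to $\overline N$ is at most $12/\lambda$, where $\lambda$ is the success probability of a good arm, and the expected number of experiments is at most $2N^{**}+1+1/\lambda$. The order $1/\lambda$ in the first bound cannot be improved, and the second bound is tight up to three experiments. In mixed equilibria, the expected number can be an arbitrarily small or an arbitrarily large multiple of $N^{**}$.

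## 1 Introduction

A firm that tests a new technology can often see whether its rival is still testing, but not what the rival has found. The rival's persistence is then good news, and the firm may persist too. Private outcomes thus work against free-riding, but they may also keep both firms on a worthless technology for too long. This paper asks how much experimentation results.

The standard framework for such questions is the bandit game of Bolton and Harris (1999) and Keller, Rady and Cripps (2005). With exponential bandits, discrete time and public outcomes, players stop where a single agent would, after $N^*$ failures (Heidhues, Rady and Strack, 2015). A planner would stop after $N^{**}\ge N^*$ failures.

Renault, Solan and Vieille (2025), henceforth RSV, study two alternating players with private outcomes. They use *reasonable* sequential equilibria, in which a player who picks the safe arm is believed to have had no success. Let $N_{\mathrm e}$ be the number of experiments when the arm is bad. Their Theorem 4 states that if the prior exceeds the one-player cut-off, every pure reasonable equilibrium satisfies
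$$N^{**}-2\le N_{\mathrm e}\le 2N^{**}.$$

This leaves two questions. The first is where $N_{\mathrm e}$ lies in this range. The second is what happens in mixed equilibria. The second question matters because, as we show, pure equilibria can exist only if $N^{**}\le N^*+3$. They are absent whenever free-riding costs more than three experiments.

We address both questions, with the same model, equilibrium concept and condition on the prior. We define an explicit number $\overline N$ and prove that $|N_{\mathrm e}-\overline N|\le25$ in every pure equilibrium. The error is at most 1 when $\overline N>N^{**}+20$. In every equilibrium, pure or mixed, the expected error is at most $12/\lambda$, uniformly in the prior and the discount factor. Errors of order $1/\lambda$ occur in both directions. In particular, when players are patient and the prior is low, *every* equilibrium may fall far short of the social optimum.

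The number $\overline N$ reflects a simple trade-off. Once enough experiments have been made, a player who picks the safe arm makes the other player disclose at once whether he has succeeded. A further experiment may encourage the other player, but it postpones this disclosure. Experimentation tends to end when the delay outweighs the encouragement.

Section 2 describes the game, and Section 3 recalls the benchmarks and the equilibrium concept. Section 4 defines $\overline N$ and examines pure and mixed equilibria. Section 5 contains the main results, and Section 6 discusses related work. Complete proofs are in the Appendix.

## 2 Model

The model is that of RSV. The risky arm is good ($\theta=G$) with probability $p_0\in(0,1)$, and bad ($\theta=B$) otherwise. In each period, player 1 and then player 2 choose between the safe arm $S$ and the risky arm $R$.

The safe arm pays 0. A pull of the risky arm, called an *experiment*, costs $c>0$. If $\theta=G$, it succeeds and pays $m$ with probability $\lambda\in(0,1)$, independently across pulls. If $\theta=B$, it never succeeds. We assume $g:=\lambda m-c>0$. Choices are public, outcomes are private, and the discount factor between periods is $\delta\in(0,1)$.

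The total number of experiments is $N_{\mathrm e}$. Throughout, $\mathbf P$ and $\mathbf E$ are **conditional on $\theta=B$**. We set
$$q:=1-\lambda,\qquad \rho:=\delta q,\qquad \xi:=\frac{\rho}{1-\rho},\qquad L:=\lceil\xi\rceil .$$
Note that $1\le L<1/(1-\rho)<1/\lambda$.

We measure a belief $p$ in state $G$ by its normalized *odds* $\frac gc\cdot\frac p{1-p}$, so that a myopic player is indifferent at odds 1. After $n$ observed failures, the odds are
$$y_n:=q^n\cdot\frac gc\cdot\frac{p_0}{1-p_0}.$$

## 3 Benchmarks and equilibrium concept

### 3.1 Public payoffs

A single player experiments until his odds fall below
$$y^*:=\frac{1-\delta}{1-\rho}.$$
The planner of RSV acts as a single player with discount factor $\sqrt\delta$. Her cut-off is $y^{**}:=(1-\sqrt\delta)/(1-q\sqrt\delta)$. The corresponding numbers of experiments are
$$N^*:=\min\{n:y_n<y^*\},\qquad N^{**}:=\min\{n:y_n<y^{**}\}.$$
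Let $p^*$ be the belief with odds $y^*$. As in Theorem 4 of RSV, we assume throughout that $p_0>p^*$, that is, $y_0>y^*$.

### 3.2 Reasonable sequential equilibria

A history $h$ is a finite sequence of choices. Its *level* is the number of $R$'s it contains. A successful player chooses $R$ forever. A profile is therefore described by the probability $\sigma(h)$ that the player active at $h$ chooses $R$ if he has had no success.

Beliefs are *reasonable* if two conditions hold. First, a choice of $S$ shows that the player has had no success. Second, if that player chooses $R$ at his next move, this conveys no information. Each profile has a unique consistent system of reasonable beliefs (RSV, Lemma 1). A *reasonable SE* is a sequential equilibrium with such beliefs, and one always exists (RSV, Proposition 3).

These beliefs have a simple form. Let $\kappa_j(h)\in[0,\infty]$ be the ratio of the probabilities that $j$ has and has not succeeded, as assessed by the other player conditional on $G$. Initially $\kappa_j=0$. It changes only when $j$ moves, and then
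$$\kappa_j(hS)=0,\qquad \kappa_j(hR)=\frac1q\left(\frac{\kappa_j(h)}{\sigma(h)}+\lambda\right).\tag{1}$$
Here $0/0=0$, and $\kappa/0=\infty$ for $\kappa>0$. If $\kappa_j=\infty$, the other player is *convinced* that the arm is good, and in equilibrium he chooses $R$.

## 4 Encouragement, disclosure and examples

### 4.1 The number $\overline N$

Consider a player who knows that all past experiments failed, and who expects one more experiment of his own to induce one by the other player. RSV show that he is indifferent at the *encouragement cut-off* $\widehat y$, given by
$$\frac1{\widehat y}=\frac1{y^*}+D,\qquad D:=\frac{\delta\rho\lambda}{1-\delta}.$$
By their Lemma 2 and the definitions,
$$q^2\widehat y<y^{**}<\widehat y<y^*<1.\tag{2}$$
Hence $\widehat N:=\min\{n:y_n<\widehat y\}$ satisfies $N^{**}-2\le\widehat N\le N^{**}$.

Now suppose that the first $n$ moves were all $R$, each with probability one. The active player's odds are $y_{\lfloor n/2\rfloor}$. He can stop now and learn at once whether the other player has succeeded. He can also stop after one more experiment by each player. The second option is at least as good if and only if $f(n)\ge1$, where
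$$f(n):=\frac{y_n}{\widehat y}+(1-\rho)\left(y_{\lfloor n/2\rfloor}-y_n\right).$$
This is the comparison behind the cut-offs $\widehat p_n$ of RSV. We define
$$\overline N:=\min\{n\ge0:f(n)<1\}.\tag{3}$$

The function $f$ is a positive combination of $y_n$ and $y_{\lfloor n/2\rfloor}$. It is therefore strictly decreasing, and $f(n+2)\le qf(n)$. Since $y_n/\widehat y\le f(n)\le y_{\lfloor n/2\rfloor}/\widehat y$, we have $\widehat N\le\overline N\le2\widehat N$.

**Remark 1.** The value $f(n)$ is within a factor 2 of $\max\{y_n/\widehat y,\ (1-\delta)y_{\lfloor n/2\rfloor}/y^*\}$, and $y^*\le2y^{**}$. A factor 2 in odds corresponds to at most $1/\lambda$ failures. Hence, with a universal implied constant,
$$\overline N=\max\left\{N^{**},\ 2N^{**}-2\,\frac{\ln(1-\delta)}{\ln(1-\lambda)}\right\}+O(1/\lambda).$$

### 4.2 The scope of pure equilibria

RSV show that pure equilibria may fail to exist for priors near $p^*$ (their Proposition 5). Applied after a suitable off-path history, their argument extends to all higher priors.

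**Proposition 1.** *Assume that $p_0>p^*$ and that a pure reasonable SE exists. Then $N^{**}\le N^*+3$. If moreover $y_1>\widehat y$, then $\xi<3.1$.*

### 4.3 An equilibrium with unbounded experimentation

If an unsuccessful player sometimes stops, his persistence is good news. This news can offset the other player's failures, so that each player keeps the other indifferent.

**Proposition 2.** *Fix $\lambda$ and an integer $s\ge1$. For each small enough $\delta$, one can choose a prior $p_0>p^*$ and a reasonable SE such that $N^{**}\le s+1$ and $N_{\mathrm e}$ has unbounded support. The choice can be made so that, as $\delta\to0$, we have $y_0\to q^{-s}$ and*
$$\mathbf P(N_{\mathrm e}>n)\longrightarrow\frac{q^{-s}-1}{q^{s-n}-1}\qquad\text{for each }n\ge2s.$$

## 5 Main results

### 5.1 Statements

The first result locates $N_{\mathrm e}$ in every equilibrium.

**Theorem 1.** *Assume $p_0>p^*$. In every reasonable SE, pure or mixed:*

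*(i) $\mathbf P(N_{\mathrm e}\ge\overline N-7L)=1$.*

*(ii) $\mathbf P(N_{\mathrm e}\ge\overline N+2L+2+k)\le5q^k$ for every integer $k\ge0$.*

*In particular, $\mathbf E|N_{\mathrm e}-\overline N|\le12/\lambda$.*

For pure equilibria, the error is bounded by a universal constant, which we have not tried to optimize.

**Theorem 2.** *Assume $p_0>p^*$. In every pure reasonable SE, if $\theta=B$, then $|N_{\mathrm e}-\overline N|\le25$. If moreover $\overline N>N^{**}+20$, then $|N_{\mathrm e}-\overline N|\le1$.*

The next result is the counterpart of the bound $2N^{**}$ for mixed equilibria.

**Theorem 3.** *Assume $p_0>p^*$. In every reasonable SE,*
$$\mathbf P(N_{\mathrm e}>n)\le\frac{y_0/\widehat y-1}{\widehat y/y_{n-1}-1}\qquad\text{for every }n>\widehat N,\tag{4}$$
*and*
$$\mathbf E[N_{\mathrm e}]\le2N^{**}+1+\frac1\lambda .$$
*For all $\lambda$ and $\varepsilon>0$, there are $\delta$, $p_0>p^*$ and a reasonable SE with $\mathbf E[N_{\mathrm e}]\ge2N^{**}-2+1/\lambda-\varepsilon$. Moreover, as the parameters vary, $\mathbf E[N_{\mathrm e}]$ can be arbitrarily large while $N^{**}\le2$.*

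In the limit, the equilibria of Proposition 2 attain (4) for all $n\ge 2s$ at once, up to a shift of one experiment.

The lower bound $N^{**}-2$ does not extend to mixed equilibria.

**Theorem 4.** *For every $\lambda$ there is a constant $K_\lambda$ such that, for all $\delta$ and $p_0>p^*$, every reasonable SE satisfies*
$$\mathbf E\left[(N_{\mathrm e}-N^*-1)^+\right]\le K_\lambda\,y_0 .$$
*In particular, for every small enough $\lambda$ there are $\delta$ and $p_0>p^*$ such that $\min\{N^{**},\overline N\}\ge1/(2\lambda)$, while $\mathbf E[N_{\mathrm e}]\le3$ in every reasonable SE.*

Thus, for fixed $\lambda$, private outcomes add almost no experimentation when the prior is low. Since $\overline N\le2N^{**}$, Theorems 3 and 4 also show that the order $1/\lambda$ in Theorem 1 cannot be improved in either direction.

Our estimates identify one limit in which the factor 2 is reached and one in which over-experimentation disappears.

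**Corollary 1.** *The following hold uniformly over all reasonable SEs.*

*(a) Let $p_0\to1$, with the other parameters fixed. Then $\mathbf E|N_{\mathrm e}/N^{**}-2|\to0$.*

*(b) Fix $a,b>0$ and $g/c$. Let $\lambda=a\Delta$ and $\delta=e^{-b\Delta}$ with $\Delta\to0$, and fix $p_0$ above the limit of $p^*$. Then $\mathbf P(N_{\mathrm e}>(1+\varepsilon)N^{**})=O(\Delta^2)$ for every $\varepsilon>0$.*

We do not determine whether substantial under-experimentation can occur in the limit (b).

**Remark 2.** The arXiv version of RSV derives the tightness of the factor 2 from its Theorem 3, using $\delta=1/2$, $\lambda=1/n$ and $N_{\mathrm e}=2n$. That example conflicts with our Theorem 2. The proof of their Theorem 3 uses the inequality $\widehat p_n\le p_n^*$, which can fail (see their Remark 3). In the example, $f(2n-2)\to(1+e^{-1})/2<1$, so player 1 gains by stopping one period early.

The tightness claim itself is correct. If $(1-\delta)^2>q$, there are priors arbitrarily close to 1 for which no $y_n$ lies in $[1-\delta,1/(1-\delta)]$. Myopic play is then a pure reasonable SE, by (7) below, and Corollary 1(a) applies.

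### 5.2 Proof sketches

We express each player's objective as an expected loss computed in state $B$. From level $\widehat N$ on, a single choice of $S$ ends experimentation. The game is then a stopping game, and the gain from continuing obeys an explicit recursion.

**Theorem 1.** If $\overline N$ is well above $\widehat N$, we show that a player does better by experimenting up to level $\widehat N$ than by choosing $S$ earlier, however that choice is rewarded. For the upper bound, a long run of experiments requires *each* player to put substantial weight on the other's success. The likelihood ratio of an outside observer controls the product of these two weights.

**Theorem 2.** Proposition 1 bounds $L$. When the play is one unbroken run, the incentives at its last moves determine its length up to one experiment.

**Theorem 3.** When a player stops, the observer's odds fall to that player's own odds. If the player was willing to continue, these are at least $\widehat y$. Hence the excess of the observer's odds over $\widehat y$ is a supermartingale, which yields (4).

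**Theorem 4.** Below $y^*$, an experiment is worthwhile only if further experiments are likely, or if the player puts substantial weight on the other's success. The latter is rare when $y_0$ is small, and backward induction on the level does the rest.

## 6 Related literature

The closest work is RSV. The model, the equilibrium concept, the encouragement cut-offs and the bounds for pure equilibria are theirs. For mixed reasonable equilibria they prove that $N^*\le N_{\mathrm e}<\infty$ at generic priors, that final odds are below $\widehat y$ with positive probability, and that no player experiments at odds below $\widehat y$. They also give a mixed example with $N_{\mathrm e}\in\{1,2,3\}$. Our Lemma 1 strengthens their necessary condition for experimenting. The two-sided estimates around $\overline N$ and the tail bounds are, to our knowledge, new.

Heidhues, Rady and Strack (2015) study private payoffs with cheap talk, and obtain efficient experimentation for optimistic priors. Their equilibria use beliefs that reasonableness excludes. Hörner, Klein and Rady (2022) show how non-Markov equilibria can overcome free-riding when payoffs are public. Narayanan (2022) studies cascade equilibria with private payoffs.

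Rosenberg, Solan and Vieille (2007) and Murto and Välimäki (2011) consider private outcomes with irreversible exit. The idea behind Proposition 2, that random exit can keep the remaining players indifferent, appears in the latter paper. Likelihood-ratio martingales are a classical tool of sequential analysis. Lemma 2 combines one with the equilibrium cut-off.

# Appendix

## A Preliminaries

### A.1 Losses

Fix a profile $\sigma$ with its reasonable beliefs. Let $h$ be a history of level $n$, with active player $i$ and other player $j$. Set
$$y(h):=y_n,\qquad u(h):=y_n\kappa_j(h),\qquad x(h):=y(h)+u(h).$$
We often omit the argument $h$.

An unsuccessful player behaves in the same way in both states. Hence, if $i$ is unsuccessful, he assigns probabilities proportional to $g/c$, $y$ and $u$ to the events "$B$", "$G$ and $j$ unsuccessful" and "$G$ and $j$ successful". His odds are therefore $x$.

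Assume $u<\infty$. Suppose $i$ chooses $a$, and let $\beta=\sigma(ha)$. Put $\chi=q$ if $a=R$, and $\chi=1$ if $a=S$. By (1), in state $B$ the values at his next move are
$$(y',u')=\begin{cases}(\chi y,\ 0)&\text{with probability }1-\beta,\\ \big(\chi qy,\ \chi(u/\beta+\lambda y)\big)&\text{with probability }\beta.\end{cases}\tag{5}$$
In particular, $\mathbf E[x']\le\chi x$.

Compared with a player who knows $\theta$, player $i$ loses $c$ for each $R$ in state $B$, and $g$ for each $S$ in state $G$. We may assume that he chooses $R$ once successful or convinced. Any other decision node that he can reach in $G$ can also be reached in $B$, and Bayes' rule expresses the ratio of the two probabilities through his odds there. His expected loss is thus a fixed positive multiple of
$$\mathbf E\sum_{t\ge0}\delta^t\left(\mathbf 1_{\{a_t=R\}}+x_t\mathbf 1_{\{a_t=S\}}\right),$$
where $a_t$ and $x_t$ are his choice and his odds $t$ periods after $h$.

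Let $V^a(h)$ be the minimum of this expression when the first choice is $a$. Set $V:=\min\{V^R,V^S\}$ and $W:=V^S-V^R$. Then
$$V^R=1+\delta\,\mathbf E[V'],\qquad V^S=x+\delta\,\mathbf E[V'].\tag{6}$$
Losses are nonnegative, and the player can use either arm forever. Hence
$$1\le V^R\le\frac1{1-\delta},\qquad x\le V^S\le\frac x{1-\delta}.\tag{7}$$

We will use the identities
$$1+\frac{\rho y}{1-\delta}=\frac y{1-\delta}+1-\frac y{y^*},\qquad 1+\frac{\rho(1-\delta\lambda)y}{1-\delta}=\frac y{1-\delta}+1-\frac y{\widehat y}.\tag{8}$$
Since $q^{-k}\ge1+k\lambda/q$ for integers $k\ge0$, we also have
$$y^*/\widehat y=1+Dy^*=1+\delta\lambda\xi<q^{-L}.\tag{9}$$

In the rest of this section, $\sigma$ is a reasonable SE.

### A.2 The game below the encouragement cut-off

**Lemma 1.** *Let $h$ satisfy $y<\widehat y$ and $u<\infty$, and let $\beta=\sigma(hR)$.*

*(a) In state $B$, nobody experiments after $hS$. Hence $V^S=y/(1-\delta)+u$.*

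*(b) $V^R\ge y/(1-\delta)+1-y/\widehat y$. Hence $\sigma(h)>0$ implies $u\ge1-y/\widehat y$, and in particular $x\ge\widehat y$.*

*(c) $W\ge y/y^*+(1-\rho)u-1$. If $\beta>0$, then*
$$W(h)=\frac y{y^*}+\beta Dy+(1-\rho)u-1+\delta\beta\,W(hRR)^+.\tag{10}$$

**Proof.** Call $n$ *closed* if $\sigma=0$ at every history of level at least $n$ that ends with $S$. At such histories $x=y$. By (7), $n$ is closed whenever $y_n<1-\delta$.

Suppose that $n+1$ is closed and $y_n<\widehat y$. We prove the first inequality in (b) at all levels at least $n$, and deduce that $n$ is closed. Downward induction then gives (a) and (b).

Put
$$\Psi:=\frac y{1-\delta}+\min\left\{u,\,1-\frac y{\widehat y}\right\}.$$
Let $\eta<\infty$ be the supremum of $(\Psi-V)^+$ over the histories of level at least $n+1$ with $u<\infty$.

Take a history of level at least $n$ with $u<\infty$, and let the active player choose $R$. If the other player then chooses $S$, we have $\Psi'=qy/(1-\delta)$. If he chooses $R$, then $u'\ge q\lambda y$ and $1-q^2y/\widehat y>\lambda>q\lambda y$, so that
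$$\Psi'\ge\frac{q^2y}{1-\delta}+q\lambda y=\frac{q(1-\delta\lambda)y}{1-\delta}.$$
This lower bound holds in both cases. By (6) and (8),
$$V^R\ge\frac y{1-\delta}+1-\frac y{\widehat y}-\delta\eta .$$

At levels at least $n+1$ we also have $V^S=y/(1-\delta)+u$, because $n+1$ is closed. Hence $V\ge\Psi-\delta\eta$ there, which gives $\eta\le\delta\eta$ and so $\eta=0$. At a history of level $n$ ending with $S$, we now have $V^R>y/(1-\delta)\ge V^S$. Thus $n$ is closed.

We turn to (c). If $\beta=0$, then $V^R=1+\rho y/(1-\delta)$, so $W=y/y^*+u-1$. If $\beta>0$, then (5) and (a) give
$$V^R=1+\delta(1-\beta)\frac{qy}{1-\delta}+\delta\beta\left(\frac{q^2y}{1-\delta}+\frac{qu}\beta+q\lambda y-W(hRR)^+\right).$$
Subtracting this from $V^S$ yields (10). ∎

### A.3 The outside observer

The odds of an observer who sees only the choices are $M:=y(1+\kappa_1)(1+\kappa_2)$. On the event $\{N_{\mathrm e}\ge n\}$, let $h_n$ be the history that ends with the $n$-th experiment.

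**Lemma 2.** *Along the equilibrium path in state $B$, one has $M(hR)\ge M(h)\ge x(h)$. For every $n\ge1$,*
$$\mathbf E\left[M(h_n);\,N_{\mathrm e}\ge n\right]\le y_0,\qquad \mathbf E\left[(M(h_n)-\widehat y)^+;\,N_{\mathrm e}\ge n\right]\le y_0-\widehat y .$$

**Proof.** Let $i$ be active at $h$, and let $\alpha=\sigma(h)$. By (1),
$$M(h)=x(1+\kappa_i),\qquad M(hS)=x,\qquad M(hR)=x(1+\kappa_i/\alpha).$$
If $\alpha=0$, then $M$ does not increase. If $\alpha>0$, its conditional expectation is unchanged. In that case $x\ge\widehat y$, either because $y\ge\widehat y$ or by Lemma 1(b), so both possible values are at least $\widehat y$.

Thus $M$ and $(M-\widehat y)^+$ are nonnegative supermartingales under $\mathbf P$. Since $M$ starts at $y_0>\widehat y$, optional stopping gives the result. ∎

### A.4 Long runs

**Lemma 3.** *Let $T\ge0$ be an integer.*

*(a) Let $h$ satisfy $y<\widehat y$, $u<\infty$, and $\sigma(hR^k)>0$ for $0\le k\le2T$. With $\pi:=\prod_{t=1}^T\sigma(hR^{2t-1})$,*
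$$u\ge\pi\sum_{t=0}^T\delta^t\left(1-q^ty/\widehat y\right).$$

*(b) For every $n\ge\widehat N$,*
$$\mathbf P(N_{\mathrm e}\ge n+2T+2)\le\frac{y_0y_n}{A^2},\qquad\text{where } A:=\left(1-\frac{y_n}{\widehat y}\right)\sum_{t=0}^T\delta^t .$$

**Proof.** (a) Let $Z:=V^R-y/(1-\delta)$. Since $R$ is optimal at $h$, Lemma 1(a) gives $Z(h)\le u$. We prove by induction on $T$ that
$$Z(h)\ge1-\frac y{\widehat y}+\pi\sum_{t=1}^T\delta^t\left(1-\frac{q^ty}{\widehat y}\right).$$
The case $T=0$ is Lemma 1(b).

Let $T\ge1$ and $\beta=\sigma(hR)$. Since $R$ is optimal at $hRR$, and $\rho\lambda/(1-\delta)=D+\rho\lambda$, we have
$$Z(h)=1-\frac y{y^*}-\frac{\beta\rho\lambda y}{1-\delta}+\delta\beta Z(hRR)\ \ge\ 1-\frac y{\widehat y}+\delta\beta\big(Z(hRR)-q\lambda y\big).$$
Apply the induction hypothesis at $hRR$. Using $q^2y/\widehat y+q\lambda y\le qy/\widehat y$ and $\pi/\beta\le1$, we obtain
$$Z(hRR)-q\lambda y\ge\frac\pi\beta\sum_{t=0}^{T-1}\delta^t\left(1-\frac{q^{t+1}y}{\widehat y}\right).$$
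This completes the induction.

(b) Condition on $h_n=h$, with active player $i$, and put $\beta_k=\sigma(hR^k)$. By Lemma 1(a), the conditional probability of the event is $\beta_0\beta_1\cdots\beta_{2T+1}$. If it is positive, part (a) applied at $h$ and at $hR$ gives
$$u(h)\ge\beta_1\beta_3\cdots\beta_{2T-1}\,A,\qquad u(hR)\ge\beta_2\beta_4\cdots\beta_{2T}\,A .$$
Now $u(h)=y_n\kappa_j(h)$ and $\beta_0u(hR)=y_n(\kappa_i(h)+\beta_0\lambda)$. The conditional probability is therefore at most
$$\frac{\beta_0\,u(h)\,u(hR)}{A^2}\le\frac{y_nM(h)}{A^2}.$$
Take expectations and use Lemma 2. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

Let $\sigma$ be a pure reasonable SE. Let $\mathcal H$ be the set of histories at which $y(1+\kappa_1)<y^*$ and $y(1+\kappa_2)<y^*$. By (1), if $h\in\mathcal H$, then $hS\in\mathcal H$. If also $\sigma(h)=1$, then $hR\in\mathcal H$.

*Step 1: $\sigma=0$ on $\mathcal H$.* This is Lemma 4 of RSV, and we include a short proof. If $h\in\mathcal H$ and $\sigma(h)=1$, then Lemma 1(b) and $u<y^*$ give $y>\widehat y(1-y^*)$. So if such histories exist, there is one of maximal level.

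For any such maximal $h$, nobody experiments after $hR$. By (8),
$$V^R(h)=\frac y{1-\delta}+1-\frac y{y^*}>\frac y{1-\delta}.$$
By (7), this excludes $u(h)=0$. Consequently $\sigma=0$ at all histories of $\mathcal H$ at that level that end with $S$. It follows that $V^S(h)=y/(1-\delta)+u$, and
$$W(h)=y/y^*+u-1\le x/y^*-1<0.$$
This contradicts $\sigma(h)=1$.

*Step 2: conclusion.* Let $l$ be the largest index with $y_l>\widehat y$. By (2), $N^{**}\le l+3$. This proves the proposition if $l=0$. Let $l\ge1$. We claim that $y_{l-1}\ge y^*$.

Suppose not. Then $h=R^{l-1}SSRS$ belongs to $\mathcal H$, so Step 1 gives $\sigma(h)=0$ and $V(h)=y_l/(1-\delta)$. If the active player chooses $R$ at $h$, the other player is convinced and chooses $R$. The deviator can then stop. By (5), Lemma 1(a) and (8), his loss is
$$\frac{y_l}{1-\delta}+1-\frac{y_l}{\widehat y}<V(h),$$
a contradiction.

Hence $N^*\ge l$, and $N^{**}\le N^*+3$. Moreover, $y^*/\widehat y\le y_{l-1}/y_{l+1}=q^{-2}$. By (9), this reads
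$$\frac{\rho^2}{1-\rho}\le1+\frac1q .$$
Since $q>\rho$, we get $\rho^3+\rho^2<1$. Thus $\rho<0.756$ and $\xi<3.1$. ∎

### B.2 Proof of Proposition 2

We set $\sigma(R^n)=1$ for $n\le2s$, and $\sigma(R^n)=\beta_n$ for $n>2s$. The prior and the $\beta_n$ are chosen to make the players indifferent. Throughout, $\delta$ is small given $\lambda$ and $s$.

*Step 1: the prior and the probabilities.* Let $I=[q^{-s}(1-\sqrt\delta),\,q^{-s}(1+\sqrt\delta)]$. Given $y_0\in I$ and numbers $\beta_n\in[0,1]$ for $n>2s$, put $y_n=q^ny_0$ and
$$x_{2s}:=y_s,\qquad x_n:=\frac{1-(\delta/y^*+\beta_{n+1}D)\,y_n}{1-\rho}\quad(n>2s),\qquad u_n:=x_n-y_n .$$
Consider the map that sends $(y_0,(\beta_n))$ to
$$\widetilde y_0:=q^{-s}x_{2s+1},\qquad \widetilde\beta_{n+1}:=\frac{qu_n}{u_{n+2}-q\lambda y_n}\quad(n\ge2s).$$

Uniformly in $n$ and in the arguments, $x_n=1+O(\delta)$ for $n>2s$, and $x_{2s}=1+O(\sqrt\delta)$. Also $y_n\le q(1+\sqrt\delta)$ for $n\ge2s$. Hence $\widetilde y_0\in I$ and
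$$\widetilde\beta_{n+1}=\frac{q(1-y_n)}{1-qy_n}+O(\sqrt\delta)\in(0,1).\tag{11}$$
The map is continuous in the product topology, so it has a fixed point by the Schauder–Tychonoff theorem.

We use this fixed point to define the prior and the $\beta_n$. Then $x(R^{2s})=x(R^{2s+1})=y_s=x_{2s}=x_{2s+1}$. Moreover $u_{n+2}=q(u_n/\beta_{n+1}+\lambda y_n)$, which is the recursion (5). Thus $x(R^n)=x_n$ for all $n\ge2s$.

*Step 2: histories that contain an $S$.* For each $h$, the quantity $\kappa_j(h)$ is either zero for every profile or at least $\lambda/q$ for every profile. By (1), it is therefore continuous in $\sigma$, with values in $[0,\infty]$. By discounting, the best expected payoff after each choice at $h$ is continuous in $\sigma$ as well.

Keep the values $\sigma(R^n)$ fixed. Consider the correspondence that assigns to $\sigma$ the optimal mixed choices at all other histories. It has a closed graph and nonempty convex values, so it has a fixed point by the Kakutani–Fan–Glicksberg theorem. By the one-shot deviation principle, the resulting profile is sequentially rational at every history that contains an $S$.

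The proof of Lemma 1(a) applies within this set of histories, since the set is closed under extension. The derivation of (10) uses only Lemma 1(a), (5) and (6). Hence (10) holds at $R^n$ whenever $y_n<\widehat y$. As $\widehat y\to1$, this covers all $n\ge2s$.

*Step 3: optimality at $R^n$.* For $n<2s$, we have $x(R^n)\ge y_{s-1}>1/(1-\delta)$, so $R$ is optimal by (7). For $n\ge2s$, (10) reads
$$W(R^n)=w_n+\delta\beta_{n+1}W(R^{n+2})^+,\qquad w_n:=(\delta/y^*+\beta_{n+1}D)y_n+(1-\rho)x_n-1 .$$
By construction, $w_n=0$ for $n>2s$. The sequence $W(R^n)$ is bounded by (7), so $W(R^n)=0$ for $n>2s$. Finally, $x_{2s}=x_{2s+1}$ gives
$$w_{2s}=w_{2s}-w_{2s+1}\ge y_{2s}\left(\frac{\lambda\delta}{y^*}-qD\right)=y_{2s}\,\frac{\lambda\delta(1-\rho-q\rho)}{1-\delta}>0 .$$
Thus $\sigma$ is a reasonable SE.

As $\delta\to0$, we have $y_0\to q^{-s}$ and $y^{**}\to1$. Hence $p_0>p^*$ and $N^{**}\le s+1$ for small $\delta$. For $n\ge2s$, we have $\mathbf P(N_{\mathrm e}>n)=\beta_{2s+1}\cdots\beta_n>0$. By (11), $\beta_{n+1}\to(q^{s-n}-1)/(q^{s-n-1}-1)$, and the product telescopes to the stated limit. ∎

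## C Proof of Theorem 1 and Corollary 1

### C.1 The lower bound

Set $r:=\lceil3\xi\rceil\le3L$.

**Lemma 4.** *If $\overline N>\widehat N+2r$, then every reasonable SE satisfies $\sigma(R^n)=1$ for all $n<\overline N-2r$.*

**Proof.** For each $k<\overline N-2r$, and in particular for $k=\widehat N$,
$$f(k)\ge q^{-r}f(k+2r)\ge q^{-r}\ge1+\frac{3\xi\lambda}q=1+\frac{3\delta\lambda}{1-\rho}.\tag{12}$$
We argue by induction on $n$. If all earlier moves are $R$ with probability one, then $x:=x(R^n)=y_{\lfloor n/2\rfloor}$. We show that $W(R^n)>0$.

*Case 1: $n\ge\widehat N$.* By Lemma 1(c), $W\ge f(n)-1-Dy_n$. This is positive by (12), because $Dy_n<Dy^*=\delta\lambda\rho/(1-\rho)$.

*Case 2: $n<\widehat N$.* Put $d:=\widehat N-n$, $z:=y_{\widehat N}$ and $\Sigma:=\sum_{t=0}^{d-1}\delta^t$.

Suppose first that the player chooses $S$. At each later move of his at a level below $\widehat N$, he loses at least $\min\{1,y\}\ge qz$. His first move at a level at least $\widehat N$, if there is one, is at level $\widehat N$ or $\widehat N+1$. There $V\ge qz/(1-\delta)$, by Lemma 1(a) and (b). Hence
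$$V^S\ge x+\frac{\delta qz}{1-\delta}.$$

Suppose instead that he chooses $R$ for $d$ periods and then $S$. At that point the level is at least $\widehat N$, and his expected odds are at most $q^dx$. By Lemma 1(a),
$$V^R\le\Sigma+\rho^dx+\frac{\delta^{d+1}z}{1-\delta}.$$
Subtracting,
$$W\ge(1-\rho^d)x-\Sigma\,(1-\delta z)-\frac{\delta\lambda z}{1-\delta}.$$

We have $x\ge y_0q^{n/2}\ge y_{\lfloor\widehat N/2\rfloor}\,q^{-(d-1)/2}$. Chebyshev's sum inequality and the inequality of arithmetic and geometric means give
$$\sum_{t=0}^{d-1}\delta^tq^{\,t-(d-1)/2}\ \ge\ \frac\Sigma d\sum_{t=0}^{d-1}q^{\,t-(d-1)/2}\ \ge\ \Sigma .$$
Therefore $(1-\rho^d)x\ge\Sigma\,(1-\rho)\,y_{\lfloor\widehat N/2\rfloor}$. Since $\Sigma\ge1$,
$$\frac W\Sigma\ge(1-\rho)y_{\lfloor\widehat N/2\rfloor}-1+\delta z-\frac{\delta\lambda z}{1-\delta}=f(\widehat N)-1-\frac{\delta\lambda z}{1-\delta}(1+\delta+\rho).$$
The equality uses $1/\widehat y-1+\rho-\delta=\delta\lambda(\delta+\rho)/(1-\delta)$. As $z<y^*$, the last term is smaller than $3\delta\lambda/(1-\rho)$. By (12), $W>0$. ∎

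**Proof of Theorem 1(i).** We first show that
$$\mathbf P(N_{\mathrm e}\ge\widehat N-L)=1.\tag{13}$$
The argument is the one RSV use to prove $N_{\mathrm e}\ge N^*$.

Suppose that $\mathbf P(N_{\mathrm e}=n)>0$ for some $n$ with $y_n>y^*$. There are countably many plays with $n$ experiments, so one of them has positive probability. Along it, the conditional probability of a further experiment tends to 0. Hence $\liminf V\ge y_n/(1-\delta)$ along this play. At a history that ends with $S$, however, choosing $R$ once and then $S$ forever costs at most $1+\rho y_n/(1-\delta)$. By (8), this is less than $y_n/(1-\delta)$, a contradiction.

Experimentation can therefore stop only at a level $n$ with $y_n\le y^*$. By (9), we then have $y_{n+L}<\widehat y$, which proves (13).

If $\overline N\le\widehat N+2r$, then (13) gives $N_{\mathrm e}\ge\overline N-2r-L\ge\overline N-7L$. Otherwise, Lemma 4 gives $N_{\mathrm e}\ge\overline N-2r\ge\overline N-6L$. ∎

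### C.2 The upper bound

**Proof of Theorem 1(ii).** We may assume $q^k\le1/5$. Apply Lemma 3(b) with $n=\overline N+k$ and $T=L$. Since $f(\overline N)<1$,
$$y_0y_n\le q^k\,y_{\lfloor\overline N/2\rfloor}^{\,2}<\frac{q^k}{(1-\rho)^2}.$$
Since $\overline N\ge\widehat N$ and $L+1\ge1/(1-\rho)$,
$$A\ge(1-q^k)\,\frac{1-\rho^{L+1}}{1-\rho}\ge\frac45\cdot\frac{1-e^{-1}}{1-\rho}>\frac1{2(1-\rho)}.$$
This proves (ii).

Finally, (i) gives $|N_{\mathrm e}-\overline N|\le7L+(N_{\mathrm e}-\overline N-2L-1)^+$ almost surely. By (ii), the expectation of the right-hand side is at most $7L+5/\lambda\le12/\lambda$. ∎

### C.3 Proof of Corollary 1

(a) Since $y_{\lfloor\overline N/2\rfloor}<1/(1-\rho)$, the difference $N^{**}-\lfloor\overline N/2\rfloor$ is bounded above independently of $p_0$. Also $\overline N\le2N^{**}$. Hence $\overline N-2N^{**}$ stays bounded while $N^{**}\to\infty$, and Theorem 1 applies.

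(b) Here $\Delta N^{**}$ has a positive finite limit. Apply Lemma 3(b) with $T=\lfloor\varepsilon N^{**}/4\rfloor$ and $n=\widehat N+T$. For small $\Delta$, we have $n+2T+2\le(1+\varepsilon)N^{**}$. Moreover $y_n<1$, and $A\ge(1-q^T)\sum_{t\le T}\delta^t$ is at least a positive constant times $1/\Delta$. ∎

## D Proof of Theorem 2

In state $B$ the play is deterministic. By (5), a player who has made $k$ experiments then has odds at most $y_k$. By Lemma 1(b), each player experiments at most $\widehat N$ times, as RSV observe.

If $y_1\le\widehat y$, then $\widehat N\le2$. Both $N_{\mathrm e}$ and $\overline N$ are then at most 4, and the theorem holds. Otherwise, Proposition 1 gives $\xi<3.1$, so that $L\le4$ and $r\le10$.

*Case 1: $\overline N>\widehat N+2r$.* This includes the case $\overline N>N^{**}+20$. By Lemmas 4 and 1(a), the play is $R^nS^\infty$, where $n=N_{\mathrm e}>\widehat N\ge1$.

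A deviation to $R$ at $R^n$ convinces the other player. So (10) applies with $\beta=1$, and $0\ge W(R^n)\ge f(n)-1$. As $f$ is strictly decreasing, $n\ge\overline N-1$.

If $n=\widehat N+1$, then $n\le\overline N$. If $n\ge\widehat N+2$, then (10) and $W(R^n)\le0$ give $0\le W(R^{n-2})=f(n-2)-1$. Hence $n\le\overline N+1$.

*Case 2: $\overline N\le\widehat N+2r$.* By (13), $N_{\mathrm e}\ge\overline N-24$. Suppose that $N_{\mathrm e}\ge\overline N+26$. By Lemma 1(a), the 26 moves that follow $h_{\overline N}$ are all $R$.

For some $l\in\{\overline N,\overline N+1\}$, the player active at $h_l$ has made at least $\lfloor l/2\rfloor$ experiments. Indeed, if this fails for $l=\overline N$, the other player has made more than $\lceil\overline N/2\rceil$.

Put $\varepsilon:=1-y_l/\widehat y$. At $h_l$ we have $u\le y_{\lfloor l/2\rfloor}-y_l$, so $f(l)<1$ gives $u<\varepsilon/(1-\rho)$. On the other hand, Lemma 3(a) with $T=12$ and $\pi=1$ gives
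$$u\ge\varepsilon\sum_{t=0}^{12}\rho^t+\sum_{t=1}^{12}\delta^t(1-q^t).$$
Since $\delta^t(1-q^t)\ge t\lambda\rho^t\ge t\lambda\rho^{12}$ for $t\le12$, the two bounds imply
$$78\,\lambda\rho^{12}<\frac{\varepsilon\rho^{13}}{1-\rho}=\varepsilon\,\xi\,\rho^{12}.$$
But $y_{\widehat N-1}\ge\widehat y$ and $l\le\widehat N+21$, so $\varepsilon\le1-q^{22}\le22\lambda$. This yields $78<22\times3.1$, which is false. Hence $N_{\mathrm e}\le\overline N+25$. ∎

## E Proof of Theorem 3

Let $n>\widehat N$, and consider the event $\{N_{\mathrm e}>n\}$. By Lemma 1(a), experiments $n$ and $n+1$ are consecutive moves. Say that they are made by $j$ and by $i$, respectively. The move of $j$ does not change $\kappa_i$. Applying Lemma 1(b) to the two moves gives
$$y_{n-1}\big(1+\kappa_i(h_n)\big)\ge\widehat y,\qquad y_n\big(1+\kappa_j(h_n)\big)\ge\widehat y .$$
Hence $M(h_{n+1})\ge M(h_n)\ge\widehat y^{\,2}/y_{n-1}$. By Lemma 2,
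$$\left(\frac{\widehat y^{\,2}}{y_{n-1}}-\widehat y\right)\mathbf P(N_{\mathrm e}>n)\le y_0-\widehat y,$$
which is (4).

Since $y_{\widehat N}<\widehat y$, it follows that for $k\ge0$,
$$\mathbf P(N_{\mathrm e}>2\widehat N+1+k)\le\frac{q^{-\widehat N}-1}{q^{-\widehat N-k}-1}\le q^k .$$
Summing over $k$ and using $\widehat N\le N^{**}$ gives the bound on $\mathbf E[N_{\mathrm e}]$.

For tightness, take the equilibria of Proposition 2, in which $N^{**}\le s+1$. By Fatou's lemma,
$$\liminf_{\delta\to0}\mathbf E[N_{\mathrm e}]\ge2s+\sum_{k\ge0}q^k\,\frac{1-q^s}{1-q^{s+k}}.$$
The sum is at least $(1-q^s)/\lambda$, which exceeds $1/\lambda-\varepsilon$ for large $s$. This proves the first tightness claim.

For $s=1$ we have $N^{**}\le2$, and the $k$-th term tends to $1/(k+1)$ as $\lambda\to0$. The sum then tends to infinity, which proves the second claim. ∎

## F Proof of Theorem 4

Write $P_n:=\mathbf P(N_{\mathrm e}>n)$. We must bound $\sum_{n>N^*}P_n$. Let $n>N^*$, so that $1-y_n/y^*>\lambda$. Let $h$ be a history of level $n$ with $\mathbf P(hR)>0$.

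Suppose the active player chooses $S$ forever. The other player then has $u=0$ at each of his moves, so by Lemma 1(b) he does not experiment at any level at least $\widehat N$. By (9), $\widehat N\le N^*+L$. He therefore chooses $S$ in one of his next $L+1$ moves, and at that point the active player's odds are at most $y_n$. These odds form a supermartingale by (5). Hence
$$V^S(h)\le\frac{y_n}{1-\delta}+(L+1)\,u(h).$$

Let $\pi(h)$ be the probability, in state $B$, of a further experiment after $hR$. Counting future losses only on the event that there is none, we get
$$V^R(h)\ge1+\big(1-\pi(h)\big)\frac{\rho y_n}{1-\delta}.$$
Now $V^R(h)\le V^S(h)$ and $\rho y_n/(1-\delta)\le\xi$. By (8), it follows that
$$\lambda\le\xi\,\pi(h)+(L+1)\,u(h).$$
Multiply by $\mathbf P(hR)$ and sum over $h$. Since $u(h)\le M(hR)$, Lemma 2 gives
$$\lambda P_n\le\xi P_{n+1}+(L+1)\,y_0\qquad(n>N^*).\tag{14}$$

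For $n>\widehat N$, Lemma 3(b) with $T=0$ gives $P_{n+1}\le y_0\,q^{\,n-\widehat N}/\lambda^2$. Hence
$$\sum_{n\ge\widehat N+2}P_n\le\frac{y_0}{\lambda^3}.$$
There remain at most $L+1$ indices $n$ with $N^*<n\le\widehat N+1$. Applying (14) backwards bounds each of the corresponding $P_n$ by a multiple of $y_0$. Since $\xi\le L<1/\lambda$, all the constants can be taken to depend on $\lambda$ only. This proves the first claim.

For the second claim, fix $\lambda$ and take $y_0=y^*/\sqrt q$, so that $p_0>p^*$ and $N^*=1$. As $\delta\to1$, we have $y_0\to0$. Hence, for $\delta$ close to 1, every reasonable SE satisfies $\mathbf E[N_{\mathrm e}]\le2+K_\lambda y_0\le3$.

By (9), $y_0/\widehat y\to(1+q)/\sqrt q$. For $\delta$ close to 1, we therefore have
$$\min\{N^{**},\overline N\}\ge\widehat N>\frac{\ln(1+q)}{\ln(1/q)}.$$
As $\lambda\to0$, the right-hand side is equivalent to $(\ln2)/\lambda$. It thus exceeds $1/(2\lambda)$ for small $\lambda$. ∎
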